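# SHORT ERROR ANALYSIS OF ADAPTIVELY CENSORED REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive censoring lowers the cost of streaming regression by skipping data that are already well predicted. This paper reproves the mean-square error (MSE) bounds of Berberidis, Kekatos, Wang, and Giannakis for i.i.d. regressors with a nonsingular second-moment matrix and independent Gaussian noise. For the first-order algorithm, with finite fourth moments and the prescribed diminishing or small constant step sizes, the proof consists of one sign observation and one scalar recursion. It also removes a logarithm from the bound. For the second-order algorithm with a positive threshold, the same observation leads to the exact asymptotic MSE under second moments alone, and the two-sided bound follows.

## 1. INTRODUCTION

A streaming estimator can save most of its updates by discarding observations with small innovations. This idea underlies the adaptively censored least mean-square (AC-LMS) and recursive least-squares (AC-RLS) algorithms of [1]. Their MSE bounds are stated there without proof, and supporting arguments appear in the journal version [2].

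The AC-LMS bounds follow the template of Bach and Moulines [3]. That general theorem requires strong convexity of the expected loss, mean-square Lipschitz gradients, and a bound on the gradient noise at the optimum. Smoothness is an awkward requirement here, since the censored subgradient jumps at the threshold. For AC-RLS, the argument in [2] computes the error covariance as though the censoring decisions were deterministic, and approximates the Gram matrix by an ergodic limit. A decentralized extension [4] obtains an $O(\log n/n)$ bound on the squared mean error norm. It assumes, among other things, bounded regressors and decisions uncorrelated with the noise.

The decisions are in fact correlated with the noise, but *the correlation has a favorable sign*. With this observation, the AC-LMS bounds follow by expanding a square. No Hessian, Lipschitz estimate, or general convergence theorem is needed. The AC-RLS bounds are also proved here, for every positive threshold. That proof is longer than the approximate calculation in [2], but it is complete and identifies the limiting constant.

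Several ingredients are classical. The first inequality of Lemma 1 is the scalar case of Anderson's inequality [5], and recursions such as (7) are treated in [3], [6]. The AC-RLS proof uses the quadratic form of [7], an exponential supermartingale in the spirit of [8], and comparison with a linear recursion as in [9].

*Notation.* Vectors and matrices are boldface, $\|\cdot\|$ is the Euclidean or spectral norm, and $[\![Y]\!]_k:=(\mathbb{E}\|Y\|^k)^{1/k}$. The standard normal density and upper tail are $\phi$ and $Q$. Logarithms are natural.

## 2. PROBLEM FORMULATION

Let $y_n=\mathbf{x}_n^T\boldsymbol{\theta}_0+v_n$. The regressors $\mathbf{x}_n\in\mathbb{R}^p$ are i.i.d. with $\mathbf{R}_x:=\mathbb{E}[\mathbf{x}_n\mathbf{x}_n^T]\succ\mathbf{0}$. The noise is i.i.d. $\mathcal{N}(0,\sigma^2)$ with $\sigma>0$, independent of the regressors. The conditions on odd moments of $\mathbf{x}_n$ in [1] will not be needed.

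Both algorithms start from a deterministic $\boldsymbol{\theta}_1$ and update for $n\ge2$. Let $\mathcal{F}_n$ denote the history up to time $n$, and set

$$\boldsymbol{\zeta}_n:=\boldsymbol{\theta}_n-\boldsymbol{\theta}_0,\qquad u_n:=\mathbf{x}_n^T\boldsymbol{\zeta}_{n-1}.$$

The innovation $y_n-\mathbf{x}_n^T\boldsymbol{\theta}_{n-1}$ equals $v_n-u_n$. For a threshold $\tau\ge0$, datum $n$ is retained when

$$d_n:=\mathbb{1}\{|v_n-u_n|\ge\tau\sigma\}$$

equals one; this is $1-c_n$ in [1]. Put $q:=2Q(\tau)$. Since $v_n$ is independent of $(\mathcal{F}_{n-1},\mathbf{x}_n)$, the next lemma applies conditionally at every step.

**Lemma 1.** *Let $v\sim\mathcal{N}(0,\sigma^2)$, $u\in\mathbb{R}$, and $d=\mathbb{1}\{|v-u|\ge\tau\sigma\}$. Then $\mathbb{E}[d]\ge q$ and $u\,\mathbb{E}[dv]\le0$.*

*Proof.* Rescale so that $\sigma=1$. Then

$$m(u):=\mathbb{E}[dv]=-\int_{u-\tau}^{u+\tau}t\phi(t)\,dt=\phi(u+\tau)-\phi(u-\tau). \tag{1}$$

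Comparing $|u+\tau|$ with $|u-\tau|$ gives $um(u)\le0$. The derivative of $\mathbb{E}[d]$ in $u$ is $-m(u)$. Hence $\mathbb{E}[d]$ is smallest at $u=0$, where it equals $q$. ∎

## 3. MSE OF THE CENSORED ALGORITHMS

**First-order algorithm.** The AC-LMS iteration is

$$\boldsymbol{\theta}_n=\boldsymbol{\theta}_{n-1}+\mu_nd_n\mathbf{x}_n(y_n-\mathbf{x}_n^T\boldsymbol{\theta}_{n-1}). \tag{2}$$

The constants of [1] are

$$\alpha:=q\lambda_{\min}(\mathbf{R}_x),\qquad L^2:=\lambda_{\max}\big(\mathbb{E}[(\mathbf{x}_n\mathbf{x}_n^T)^2]\big),$$

$$\Delta:=2\,\mathrm{tr}(\mathbf{R}_x)\sigma^2\big(1-Q(\tau)+\tau\phi(\tau)\big).$$

The fourth-moment matrix defining $L$ is denoted by $\mathbf{R}_x^2$ in [1]. The numerator of the diminishing step size is left unspecified there, and we use the value $2$ given in [2, Prop. 2]. It cannot be arbitrary; see Section 4.

**Proposition 1.** *Suppose $\mathbb{E}\|\mathbf{x}_n\|^4<\infty$, and let $B:=\|\boldsymbol{\theta}_1-\boldsymbol{\theta}_0\|^2+\Delta/L^2$. For $\mu_n=2/(\alpha n)$ and all $n\ge1$, the iterates (2) satisfy*

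$$\mathbb{E}\|\boldsymbol{\theta}_n-\boldsymbol{\theta}_0\|^2\le\frac{e^{4L^2/\alpha^2}}{n^2}B+\frac{8\Delta}{\alpha^2}\frac{\log n}{n}, \tag{3}$$

*and the last term may be replaced by $4\Delta(n-1)/(\alpha^2n^2)$. For a constant step size $0<\mu<\alpha/(16L^2)$ and all $n\ge1$,*

$$\mathbb{E}\|\boldsymbol{\theta}_n-\boldsymbol{\theta}_0\|^2\le2\exp\Big(-\Big(\frac{\alpha\mu}{4}-4L^2\mu^2\Big)n-4L^2\mu^2\Big)B+\frac{4\mu\Delta}{\alpha}. \tag{4}$$

*Proof.* Let $a_n:=\mathbb{E}\|\boldsymbol{\zeta}_n\|^2$. Squaring (2) and using $d_n\le1$ in the last term gives

$$\|\boldsymbol{\zeta}_n\|^2\le\|\boldsymbol{\zeta}_{n-1}\|^2+2\mu_nd_n(u_nv_n-u_n^2)+\mu_n^2\|\mathbf{x}_n\|^2(v_n-u_n)^2. \tag{5}$$

By Lemma 1, the middle term has mean at most $-2\mu_nq\,\mathbb{E}[u_n^2]\le-2\alpha\mu_na_{n-1}$. The last term has mean at most $\mu_n^2(\sigma^2\mathrm{tr}(\mathbf{R}_x)+L^2a_{n-1})$, and $\sigma^2\mathrm{tr}(\mathbf{R}_x)\le\Delta$. Therefore

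$$a_n\le(1-2\alpha\mu_n+L^2\mu_n^2)a_{n-1}+\Delta\mu_n^2. \tag{6}$$

*Constant step.* For a unit vector $\mathbf{w}$, we have $L^2\ge\mathbb{E}(\mathbf{w}^T\mathbf{x}_n)^4\ge\alpha^2$, so $\alpha\mu<1/16$. The coefficient of $a_{n-1}$ in (6) is at most $1-\alpha\mu$. Thus

$$a_n\le(1-\alpha\mu)^{n-1}a_1+\frac{\mu\Delta}{\alpha}\le2e^{-\alpha\mu n}B+\frac{\mu\Delta}{\alpha},$$

which implies (4).

*Diminishing step.* With $K:=L^2/\alpha^2$, inequality (6) reads

$$n^2a_n\le(n^2-4n+4K)a_{n-1}+4\Delta/\alpha^2. \tag{7}$$

Dropping $-4n$ shows that step $n$ multiplies $a_{n-1}+\Delta/L^2$ by at most $1+4K/n^2$. Also $\sum_{j=2}^nj^{-2}\le\frac34-\frac1n$ for $n\ge2$. So, for $2\le n\le2K$,

$$n^2a_n\le4K^2e^{3K-2}B\le e^{4K}B,$$

because $4\le e^2$ and $K^2\le e^K$. The bound $n^2a_n\le e^{4K}B$ also holds at $n=1$. For $n>2K$, the coefficient in (7) is at most $(n-1)^2$, so $n^2a_n$ increases by at most $4\Delta/\alpha^2$ per step. Hence, for all $n$,

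$$n^2a_n\le e^{4K}B+4(n-1)\Delta/\alpha^2.$$

Since $n-1\le n\log n$, this gives (3). ∎

**Second-order algorithm.** Starting from a deterministic $\mathbf{P}_1\succ\mathbf{0}$, AC-RLS iterates

$$\mathbf{g}_n=\frac{d_n\mathbf{P}_{n-1}\mathbf{x}_n}{1+\mathbf{x}_n^T\mathbf{P}_{n-1}\mathbf{x}_n},\qquad\mathbf{P}_n=\mathbf{P}_{n-1}-\mathbf{g}_n\mathbf{x}_n^T\mathbf{P}_{n-1},$$

$$\boldsymbol{\theta}_n=\boldsymbol{\theta}_{n-1}+\mathbf{g}_n(y_n-\mathbf{x}_n^T\boldsymbol{\theta}_{n-1}). \tag{8}$$

As in [2], we take $\tau>0$; the finite-$n$ bounds below can fail at $\tau=0$ (Section 4). Define

$$\kappa:=2\tau\phi(\tau),\qquad\gamma:=\frac{q+\kappa}{q(q+2\kappa)}.$$

Integration by parts gives $h:=q+\kappa=\int_{|t|\ge\tau}t^2\phi(t)\,dt<1$. Since $\gamma=h/(h^2-\kappa^2)$ and $\kappa>0$,

$$1<\gamma<1/q. \tag{9}$$

**Proposition 2.** *For $\tau>0$ and any deterministic $\boldsymbol{\theta}_1$ and $\mathbf{P}_1\succ\mathbf{0}$, the iterates (8) satisfy $n\,\mathbb{E}[\boldsymbol{\zeta}_n\boldsymbol{\zeta}_n^T]\to\gamma\sigma^2\mathbf{R}_x^{-1}$. Consequently, there is a $k$ such that, for all $n\ge k$,*

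$$\frac{\mathrm{tr}(\mathbf{R}_x^{-1})\sigma^2}{n}\le\mathbb{E}\|\boldsymbol{\theta}_n-\boldsymbol{\theta}_0\|^2\le\frac{\mathrm{tr}(\mathbf{R}_x^{-1})\sigma^2}{2Q(\tau)\,n}. \tag{10}$$

The proof uses the Azuma–Hoeffding inequality [10]: a sum of at most $n$ martingale differences bounded by $A$ exceeds $t$ in modulus with probability at most $2e^{-t^2/(2nA^2)}$. It also uses the following fact twice:

$$t_n\ge0,\quad(n+1)t_{n+1}\le nt_n+o(1)(1+t_n)\quad\Longrightarrow\quad t_n\to0. \tag{11}$$

To see this, fix $\epsilon\in(0,1)$. Eventually, each step multiplies the positive part of $t_n-\frac{\epsilon}{1-\epsilon}$ by at most $1-\frac{1-\epsilon}{n+1}$, and the product of these factors tends to zero.

*Proof of Proposition 2.* By (9), it suffices to prove the limit. The substitution

$$(\mathbf{x},y,\boldsymbol{\theta},\mathbf{P})\mapsto(\mathbf{R}_x^{-1/2}\mathbf{x},\ y/\sigma,\ \mathbf{R}_x^{1/2}\boldsymbol{\theta}/\sigma,\ \mathbf{R}_x^{1/2}\mathbf{P}\mathbf{R}_x^{1/2})$$

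preserves (8), so assume $\mathbf{R}_x=\mathbf{I}$ and $\sigma=1$. With $\mathbf{S}_n:=\mathbf{P}_n^{-1}$, the matrix inversion lemma gives $\mathbf{g}_n=d_n\mathbf{P}_n\mathbf{x}_n$ and

$$\mathbf{S}_n=\mathbf{S}_{n-1}+d_n\mathbf{x}_n\mathbf{x}_n^T,\qquad\mathbf{S}_n\boldsymbol{\zeta}_n=\mathbf{S}_{n-1}\boldsymbol{\zeta}_{n-1}+d_nv_n\mathbf{x}_n. \tag{12}$$

*Step 1: the gain is $O(1/n)$.* Let $\bar{\mathbf{x}}_i:=\mathbf{x}_i\mathbb{1}\{\|\mathbf{x}_i\|\le A\}$, with $A$ so large that $\mathbb{E}[\bar{\mathbf{x}}_i\bar{\mathbf{x}}_i^T]\succeq\mathbf{I}/2$. The matrices $d_i\bar{\mathbf{x}}_i\bar{\mathbf{x}}_i^T$ are bounded, and their sum over $2\le i\le n$ is $\preceq\mathbf{S}_n$. By Lemma 1, their conditional means given $\mathcal{F}_{i-1}$ are $\succeq q\mathbf{I}/2$. Applying Azuma–Hoeffding entrywise shows that

$$\mathcal{G}_n:=\{\|\mathbf{P}_n\|\le4/(qn)\}$$

fails with probability $O(e^{-cn})$ for some $c>0$. Since $\mathbf{P}_n\preceq\mathbf{P}_1$ always, $[\![\mathbf{P}_n]\!]_4=O(1/n)$.

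*Step 2: a rough error bound.* Let $V_n:=\boldsymbol{\zeta}_n^T\mathbf{S}_n\boldsymbol{\zeta}_n$ and $s:=(1+\mathbf{x}_n^T\mathbf{P}_{n-1}\mathbf{x}_n)^{1/2}\ge1$. Expanding $V_n=(\mathbf{S}_n\boldsymbol{\zeta}_n)^T\mathbf{P}_n(\mathbf{S}_n\boldsymbol{\zeta}_n)$ by (8) and (12) gives

$$V_n-V_{n-1}=d_n\big(v_n^2-(v_n-u_n)^2/s^2\big).$$

By Lemma 1, the conditional probability of $d_n=0$ is at most $\int_{|r|<\tau}\phi(r)\,dr$. Integrating over $r=v_n-u_n$, we obtain

$$\mathbb{E}\big[e^{(V_n-V_{n-1})/2}\,\big|\,\mathcal{F}_{n-1},\mathbf{x}_n\big]\le\int_{|r|<\tau}\phi(r)\,dr+\int_{|r|\ge\tau}\phi(r/s)\,dr\le s.$$

Moreover, $\mathbb{E}[s\,|\,\mathcal{F}_{n-1}]\le(1+\mathrm{tr}\,\mathbf{P}_{n-1})^{1/2}\le e^{\mathrm{tr}\,\mathbf{P}_{n-1}/2}$. Thus $e^{(V_n-T_n)/2}$ is a supermartingale, where $T_n:=\sum_{i<n}\mathrm{tr}\,\mathbf{P}_i$. It follows that $[\![V_n]\!]_4\le[\![T_n]\!]_4+O(1)=O(\log n)$. Since $\|\boldsymbol{\zeta}_n\|^2\le\|\mathbf{P}_n\|V_n$, Cauchy–Schwarz yields

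$$[\![\boldsymbol{\zeta}_n]\!]_4^2=O(\log n/n). \tag{13}$$

Let $d_n^\circ:=\mathbb{1}\{|v_n|\ge\tau\}$. The conditional mean of $(1+v_n^2)\|\mathbf{x}_n\|^2|d_n-d_n^\circ|$ given $\mathcal{F}_{n-1}$ is a fixed bounded function of $\boldsymbol{\zeta}_{n-1}$. By dominated convergence, this function tends to zero at the origin. Hence (13) gives

$$\mathbb{E}\big[(1+v_n^2)\|\mathbf{x}_n\|^2|d_n-d_n^\circ|\big]\to0. \tag{14}$$

The law of large numbers for $d_n^\circ\mathbf{x}_n\mathbf{x}_n^T$ now shows that $\mathbf{S}_n/n\to q\mathbf{I}$ in probability. So, with $\bar{\mathbf{P}}_n:=\mathbf{P}_n\mathbb{1}_{\mathcal{G}_n}$, the matrices $n\bar{\mathbf{P}}_n$ are uniformly bounded and tend to $\mathbf{I}/q$ in probability.

*Step 3: a linear recursion.* Put $\mathbf{z}_1:=\mathbf{0}$ and

$$\mathbf{f}_n:=\frac{\mathbf{z}_n}{qn},\qquad\mathbf{z}_{n+1}:=\mathbf{z}_n-\kappa\mathbf{f}_n+d_{n+1}^\circ v_{n+1}\mathbf{x}_{n+1}.$$

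The inputs $d_n^\circ v_n\mathbf{x}_n$ are i.i.d. and symmetric, with covariance $h\mathbf{I}$. Hence $\mathbb{E}[\mathbf{z}_n\mathbf{z}_n^T]=nw_n\mathbf{I}$, where

$$(n+1)w_{n+1}=\Big(1-\frac{\kappa}{qn}\Big)^2nw_n+h.$$

Applying (11) to $|w_n-h/(1+2\kappa/q)|$ gives

$$n\,\mathbb{E}[\mathbf{f}_n\mathbf{f}_n^T]=(w_n/q^2)\mathbf{I}\to\gamma\mathbf{I}. \tag{15}$$

The variables $\|\mathbf{z}_n\|^2/n$ are uniformly integrable. Indeed, $\mathbf{z}_n$ is a sum of the inputs with uniformly bounded deterministic weights. Truncating the inputs in norm at a high level splits $\mathbf{z}_n/\sqrt n$ into a part with bounded fourth moment and a part with uniformly small second moment.

*Step 4: comparison.* Let $\boldsymbol{\delta}_n:=\mathbf{S}_n\boldsymbol{\zeta}_n-\mathbf{z}_n$ and $t_n:=\mathbb{E}\|\boldsymbol{\delta}_n\|^2/n$. Then

$$\boldsymbol{\zeta}_n-\mathbf{f}_n=\bar{\mathbf{P}}_n\boldsymbol{\delta}_n+\boldsymbol{\eta}_n,\qquad\boldsymbol{\eta}_n:=\Big(n\bar{\mathbf{P}}_n-\frac{\mathbf{I}}{q}\Big)\frac{\mathbf{z}_n}{n}+\boldsymbol{\zeta}_n\mathbb{1}_{\mathcal{G}_n^c}. \tag{16}$$

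Here $[\![\boldsymbol{\eta}_n]\!]_2=o(n^{-1/2})$. For the first term this follows from Step 2 and uniform integrability, and for the second from Step 1 and (13). By (15) and (16), it remains to show that $t_n\to0$. The same two relations give $[\![\boldsymbol{\zeta}_n]\!]_2=O(1)(1+\sqrt{t_n})/\sqrt n$.

The function $m$ in (1) is Lipschitz, with $m(0)=0$ and $m'(0)=-\kappa$. By dominated convergence,

$$\boldsymbol{\rho}(\boldsymbol{\zeta}):=\mathbb{E}[\mathbf{x}_n\,m(\mathbf{x}_n^T\boldsymbol{\zeta})]+\kappa\boldsymbol{\zeta}$$

is $o(\|\boldsymbol{\zeta}\|)$ at the origin, and it is $O(\|\boldsymbol{\zeta}\|)$ everywhere. So for each $\epsilon>0$ there is a $C_\epsilon$ with $\|\boldsymbol{\rho}(\boldsymbol{\zeta})\|\le\epsilon\|\boldsymbol{\zeta}\|+C_\epsilon\|\boldsymbol{\zeta}\|^2$. Together with (13), this yields

$$[\![\boldsymbol{\rho}(\boldsymbol{\zeta}_n)]\!]_2=o(1)(1+\sqrt{t_n})/\sqrt n.$$

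By (12),

$$\boldsymbol{\delta}_{n+1}-\boldsymbol{\delta}_n=(d_{n+1}-d_{n+1}^\circ)v_{n+1}\mathbf{x}_{n+1}+\kappa\mathbf{f}_n.$$

This increment has mean square $o(1)$, by (14) and (15). Its conditional mean given $\mathcal{F}_n$ is

$$\boldsymbol{\rho}(\boldsymbol{\zeta}_n)-\kappa(\boldsymbol{\zeta}_n-\mathbf{f}_n)=\boldsymbol{\rho}(\boldsymbol{\zeta}_n)-\kappa\boldsymbol{\eta}_n-\kappa\bar{\mathbf{P}}_n\boldsymbol{\delta}_n.$$

Expand $\mathbb{E}\|\boldsymbol{\delta}_{n+1}\|^2$ and discard $-2\kappa\,\mathbb{E}[\boldsymbol{\delta}_n^T\bar{\mathbf{P}}_n\boldsymbol{\delta}_n]\le0$. Cauchy–Schwarz gives

$$(n+1)t_{n+1}\le nt_n+2\sqrt{nt_n}\,[\![\boldsymbol{\rho}(\boldsymbol{\zeta}_n)-\kappa\boldsymbol{\eta}_n]\!]_2+o(1)\le nt_n+o(1)(1+t_n).$$

By (11), $t_n\to0$. ∎

## 4. NUMERICAL EXAMPLES

The limit in Proposition 2 can be evaluated directly. Retention rates $q=0.5$ and $q=0.1$ give $\gamma\approx1.37$ and $\gamma\approx5.64$, whereas the upper bound in (10) corresponds to $2$ and $10$.

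A scalar example explains the two parameter conventions taken from [2]. Let $x_n=\pm1$ with equal probabilities and $\tau=0$, so that $\alpha=1$.

For AC-LMS with $\mu_n=\mu/n$, we have $\mathbb{E}[\zeta_n]=\zeta_1\prod_{j=2}^n(1-\mu/j)$. If $0<\mu<1/2$ and $\zeta_1\ne0$, the squared bias is of order $n^{-2\mu}$. Thus (3) cannot hold for an arbitrary numerator $\mu$.

For AC-RLS with $P_1=1$ and $\theta_1=\theta_0=0$, relation (12) gives an MSE of $(n-1)\sigma^2/n^2$. Both sides of (10) equal $\sigma^2/n$, so the value $\tau=0$ must be excluded there.
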